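\documentclass[11pt]{amsart}

\usepackage{amssymb, amsfonts, amsmath, amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{notrem}[theorem]{Notation and Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{adhoc}[theorem]{ }
\numberwithin{equation}{section}

\newcommand{\bC}{\mathbb{C}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ee}{\varepsilon}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\End}{\operatorname{End}}
\newcommand{\im}{\operatorname{Im}}

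\title[Edges and cusps for polynomials in free variables]{Edges and cusps
for anticommutators and other polynomials in free random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $a_1,\ldots,a_s$ be freely independent bounded selfadjoint random
variables, whose distributions $\mu_i$ have no atoms and satisfy
$\int (x-t)^{-2}\,d\mu_i(x)=\infty$ for all $t\in\supp\mu_i$. Let $P$ be a
selfadjoint polynomial which involves at least two variables. We prove that
near every point $\lambda$ of its support for which $\lambda-P$ is
irreducible, the distribution of $P(a_1,\ldots,a_s)$ has a positive analytic
density, a square root edge, or a cubic root cusp. This covers every point
for the anticommutator, and all but finitely many points for a non-composite
$P$.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{What does a free anticommutator look like?}

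$\ $

\noindent
Let $a,b$ be freely independent selfadjoint elements of a $C^*$-probability
space. The distribution of the commutator $i(ab-ba)$ was found by Nica and
Speicher \cite{NiSp1998}. The anticommutator $ab+ba$ is harder. Fevrier,
Mastnak, Nica and Szpojankowski \cite{FMNS} treated it by means of Boolean
cumulants, and obtained its $\eta$-series from a system of $2\times2$ matrix
equations. Matrix equations are in fact available for all polynomials in free
variables \cite{BeMaSp2017, LeSz2023}.

Such equations determine a distribution, but they can rarely be solved, and
they do not readily show its shape. One would like to know whether there is a
continuous density, where it is smooth, and how it vanishes at the ends of the
support. We answer these questions for variables whose distributions are in
the following class.

\begin{definition}\label{def:thick}
A compactly supported probability measure $\mu$ on $\bR$ will be called
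{\em thick} when it has no atoms and
\begin{equation}\label{eqn:thick}
\int \frac{d\mu(x)}{(x-t)^2}=\infty, \quad \forall\, t\in\supp\mu .
\end{equation}
\end{definition}

Condition (\ref{eqn:thick}) holds as soon as $\mu([t-\ee,t+\ee])\geq c\,\ee^2$
for $t\in\supp\mu$ and small $\ee$. Thus the semicircular, arcsine and uniform
laws are thick, and so are the Jacobi laws with exponents in $(-1,1]$. No
smoothness is required: the Cantor measure is thick.

\begin{definition}\label{def:shapes}
Let $\nu$ be a measure which has a density $\rho$ in a neighbourhood of
$\lambda\in\bR$. Below, $h$ stands for a function which is real analytic near
$0$ and has $h(0)>0$. We say that $\lambda$ is

(1) a {\em bulk point}, if $\rho(x)=h(x-\lambda)$ near $\lambda$;

(2) a {\em square root edge}, if near $\lambda$ one has $\rho=0$ on one side
and $\rho(x)=|x-\lambda|^{1/2}\,h(x-\lambda)$ on the other side;

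(3) a {\em cusp}, if $\rho(x)=|x-\lambda|^{1/3}\,h\bigl((x-\lambda)^{1/3}\bigr)$
near $\lambda$.
\end{definition}

\begin{theorem}\label{thm:ac}
Let $a,b$ be freely independent selfadjoint elements with thick distributions.
Then the distribution of $ab+ba$ has a density which is H\"older continuous of
exponent $1/3$. Its support is a finite union of disjoint closed intervals,
and every endpoint is a square root edge. All other points of the support are
bulk points, except for at most finitely many cusps. If the distributions of
$a$ and $b$ have connected supports, then there is only one interval.
\end{theorem}

\subsection{General polynomials.}

$\ $

\noindent
The one feature of the anticommutator which is needed for
Theorem \ref{thm:ac} is that $\lambda-x_1x_2-x_2x_1$ never factors. A
non-constant element of $\bC\langle x_1,\ldots,x_s\rangle$ is
{\em irreducible} if it is not a product of two non-constant elements. For a
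non-constant selfadjoint $P$ we put
\[
\cE(P):=\{\lambda\in\bR \mid \lambda-P \mbox{ is not irreducible}\}.
\]
This set depends on $P$ alone. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $a_1,\ldots,a_s$ be freely independent selfadjoint elements with thick
distributions. Let $P\in\bC\langle x_1,\ldots,x_s\rangle$ be a selfadjoint
polynomial which involves at least two variables, and let $\nu$ be the
distribution of $P(a_1,\ldots,a_s)$. Then every point of
$\supp\nu\setminus\cE(P)$ is a bulk point, a square root edge, or a cusp.
\end{theorem}

The set $\cE(P)$ is controlled by the free Bertini theorem of Vol\v{c}i\v{c}
\cite{Vo2020}. One calls $P$ {\em composite} if $P=p(Q)$ for a one-variable
polynomial $p$ of degree at least $2$.

\begin{corollary}\label{cor:main}
Keep the hypotheses of Theorem \ref{thm:main}.

(1) If the homogeneous part of top degree of $P$ is irreducible, then $\cE(P)$
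is empty and all the conclusions of Theorem \ref{thm:ac} hold for $\nu$.

(2) If $P$ is homogeneous and is not a power $Q^m$ with $m\geq2$, then every
nonzero point of $\supp\nu$ is a bulk point, a square root edge, or a cusp.

(3) If $P$ is not composite, then $\cE(P)$ is finite. In general $P=p(Q)$ with
$p$ real and $Q$ selfadjoint and not composite. Hence $\nu$ is the push-forward
by $p$ of a measure to which Theorem \ref{thm:main} applies outside a finite
set.
\end{corollary}

\begin{remark}
All three shapes occur. Condition (\ref{eqn:thick}) cannot be weakened: for
every compactly supported $\mu$ which violates it, the conclusion fails for a
polynomial $x_1+\ee x_2$. It can also fail in the presence of atoms, and at
points of $\cE(P)$; see Section 7.2. We do not classify the behaviour at points
of $\cE(P)$.
\end{remark}

\begin{remark}
Let us compare with earlier work. The density of $a+b$ was studied by Biane
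\cite{Bi1997} for semicircular $b$, and by Belinschi \cite{Be2008} in general.
For laws of Jacobi type, square root edges were obtained by Bao, Erd\H{o}s and
Schnelli \cite{BaErSc2020} for sums and by Ji \cite{Ji2021} for products.
Moreillon \cite{Mo2024} treated sums of such laws supported on several
intervals.

The trichotomy in Definition \ref{def:shapes} is the one established for
operator-valued semicircular elements in \cite{AjErKr2017, AlErKr2020}. The
hypotheses made there, such as flatness of the covariance, generally fail for
linearizations of polynomials (cf.\ \cite{ErKrNe2020}). The result closest to
ours is due to Fronk, Kr\"uger and Nemish \cite{FrKrNe2024}. They prove square
root growth at the extreme edges for quadratic polynomials in semicircular
variables, apart from reducible cases. For random walks of finite range on free
groups, Lalley \cite{La1993} derives a square root singularity of the Green
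function from the positivity of the coefficients.

For polynomials of arbitrary degree one knows absence of atoms for atomless
variables and algebraicity of the Cauchy transform for semicircular ones
\cite{ShSk2015}. One also knows H\"older continuity of the distribution
function under finite free Fisher information \cite{BaMa2020}. We know of no
earlier determination of the exponents in arbitrary degree, even for
semicircular variables.
\end{remark}

\subsection{From Boolean cumulants to a differential equation.}

$\ $

\noindent
We start from the fact, recorded in \cite[Remark 4.3]{FMNS}, that a Boolean
cumulant with entries from free subalgebras vanishes when its first and last
entries come from different subalgebras. In Hilbert space terms, sorting words
by their first letter commutes with right multiplication, up to finite rank.
When applied to $(z-P)^{-1}$, this produces a tuple $\theta(z)$ of idempotents
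on the space of polynomials of degree at most $\deg P$. We use this tuple in
place of a linearization.

The function $\theta$ obeys a holomorphic differential equation, which is
singular only where a certain transfer operator has the eigenvalue $1$.
Irreducibility of $\lambda-P$ forces $\theta$ to have boundary values at
$\lambda$, and it forces that eigenvalue to be simple. At a singular point it
follows that the inverse of the Cauchy transform continues analytically, and
takes the value $\lambda$ with some multiplicity $n\geq2$. A Cauchy--Schwarz
inequality for transfer operators then leaves only $n=2$ and $n=3$.

Several of our tools come from analysis on free groups. Finite rank commutators
and trace counts appear in \cite{Li1993}, first-letter decompositions are
applied to eigenstates in \cite{Pa2001}, and Perron--Frobenius theory for
sesquilinear forms is used in \cite{KuSt2004}.

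\subsection{Organization of the paper.}

$\ $

\noindent
Section 2 contains background. In Section 3 we study approximate null vectors
of an irreducible polynomial. Section 4 introduces $\theta(z)$ and its
differential equation, and Section 5 deals with boundary values.
Theorem \ref{thm:main} is proved in Section 6. In Section 7 we deduce
Theorem \ref{thm:ac} and Corollary \ref{cor:main}, and we give examples.

\section{Background and Notation}

\subsection{The free algebra.}

$\ $

\noindent
We write $\cR=\bC\langle x_1,\ldots,x_s\rangle$, with $x_i^*=x_i$, and we let
$\cR_D$ be the subspace of polynomials of degree at most $D$. We need two
results of Cohn \cite[Corollary 2.5.2 and Section 3.2]{Co2006}.

\vspace{4pt}

(C1) Every left ideal of $\cR$ is a free $\cR$-module.

(C2) If $f$ is irreducible, then the endomorphisms of the left module
$\cR/\cR f$ form a division algebra.

\vspace{4pt}

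\noindent
The algebra in (C2) has countable dimension over $\bC$, so it consists of the
scalars only.

\subsection{The free product Hilbert space.}

$\ $

\noindent
In Sections 2--6 we fix thick measures $\mu_1,\ldots,\mu_s$, with supports
$\Sigma_1,\ldots,\Sigma_s$. We may take $a_1,\ldots,a_s$ to be the generators
of the reduced free product $(\cA,\varphi)$ of the spaces
$(C(\Sigma_i),\mu_i)$. The state $\varphi$ is a trace, so $\cA$ acts boundedly
on both sides of
\[
\cF:=L^2(\cA,\varphi)=\bC1\oplus\bigoplus_{n\geq1}\
\bigoplus_{i_1\neq i_2\neq\cdots\neq i_n}
L^2_0(\mu_{i_1})\otimes\cdots\otimes L^2_0(\mu_{i_n}),
\]
where $L^2_0$ denotes functions of mean zero. We put
$\varphi(\xi)=\langle\xi,1\rangle$ for $\xi\in\cF$. Since the sets $\Sigma_i$
are infinite, the map $q\mapsto q(a_1,\ldots,a_s)$ is injective, and we use it
to view $\cR$ inside $\cA\subseteq\cF$.

\begin{notrem}\label{rem:E}
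Let $E_0$ be the projection onto $\bC1$. For $1\leq i\leq s$ let $E_i$ be the
projection onto the sum of the tensor products with $i_1=i$, and let
$F_i=1-E_i$. These projections preserve each $\cR_D$, and
\begin{equation}\label{eqn:sumF}
F_1+\cdots+F_s=(s-1)+E_0 .
\end{equation}
For each $i\geq1$ we have the usual identification
\begin{equation}\label{eqn:ident}
\cF=L^2(\mu_i;F_i\cF).
\end{equation}
Here left multiplication by $a_i$ becomes multiplication by the variable,
$F_i\cF$ becomes the space of constant functions, and $F_i$ becomes
integration against $\mu_i$.
\end{notrem}

\begin{lemma}\label{lem:comm}
Let $P\in\cR_d$. There are scalars $c^i_{w,w'}$, indexed by $0\leq i\leq s$ and
by monomials $w,w'\in\cR_d$, such that
\[
(E_i\xi)P-E_i(\xi P)=\sum_{w,w'}c^i_{w,w'}\,\varphi(\xi w)\,w',
\quad \forall\,\xi\in\cF .
\]
\end{lemma}

\begin{proof}
The subspace $\bC1\oplus L^2_0(\mu_k)$ reduces right multiplication by $a_k$,
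and on it $E_0+E_k=1$. On its orthogonal complement, right multiplication by
$a_k$ does not change the index $i_1$. Therefore
\begin{equation}\label{eqn:comm}
(E_i\xi)a_k-E_i(\xi a_k)
=(\delta_{i,0}-\delta_{i,k})\bigl(\varphi(\xi)a_k-\varphi(\xi a_k)1\bigr).
\end{equation}
The case of a monomial follows by telescoping, and the general case by
linearity.
\end{proof}

\begin{remark}
With $\xi^\circ=\xi-E_0\xi$, Boolean cumulants are given by
\[
\beta_n(y_1,\ldots,y_n)
=\varphi\bigl((\cdots(y_1^\circ y_2)^\circ\cdots y_{n-1})^\circ y_n\bigr).
\]
By (\ref{eqn:comm}), the maps $\xi\mapsto(\xi a_k)^\circ$ preserve $E_i\cF$. So
$\beta_n(a_i,\ldots,a_k)=0$ for $i\neq k$, which is the vanishing property of
\cite{FMNS} mentioned in Section 1.3.
\end{remark}

\section{A dimension count, and approximate null vectors}

\begin{notrem}\label{rem:chi}
Let $U$ be a finite-dimensional subspace of a left $\cR$-module. Let $r_i(U)$
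be the rank of the $\bC[x_i]$-module generated by $U$, and put
\[
\chi(U):=r_1(U)+\cdots+r_s(U)-(s-1)\dim U .
\]

(1) One has $\chi(\cR_D)=1$. Indeed, $r_i(\cR_D)$ counts the monomials in
$\cR_D$ which do not begin with $x_i$.

(2) If $\pi$ is a module map, then
$\chi(\pi U)\leq\chi(U)-\chi(U\cap\ker\pi)$, by the additivity of rank.

(3) Adjoining to $U$ a vector $x_iv\notin U$, with $v\in U$, leaves $r_i$
unchanged and raises each other $r_j$ by at most $1$. So it does not increase
$\chi$. Consequently, every finite subset of $\cR U$ lies in some
$U'\subseteq\cR U$ with $\chi(U')\leq\chi(U)$.
\end{notrem}

In the next lemma, $H$ is either $\cF\otimes\ell^2(I)$ or a Hilbert space
ultrapower of $\cF$. Bounded operators on $\cF$ act on $H$, and $H$ is an
$\cR$-module by left multiplication.

\begin{lemma}\label{lem:count}
Let $U\subseteq H$ be a finite-dimensional subspace, with orthogonal projection
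$Q_U$. Then $\chi(U)\geq\Tr(Q_UE_0)\geq0$.
\end{lemma}

\begin{proof}
By (\ref{eqn:sumF}) it suffices to show that $\Tr(Q_UF_i)\leq r_i(U)$. For
polynomials $h$ we have $F_ih(a_i)F_i=(\int h\,d\mu_i)F_i$ on $H$. So
$h\otimes k\mapsto h(a_i)k$ extends to an isometry
$\iota:L^2(\mu_i;F_iH)\to H$, and $\iota^*$ turns $a_i$ into multiplication by
the variable.

Let $(v_\alpha)$ be an orthonormal basis of $U$. Every $\bC[x_i]$-linear
relation among the $v_\alpha$ holds for the vectors $(\iota^*v_\alpha)(t)$, for
almost all $t$. As $\mu_i$ has no atoms, a nonzero polynomial is nonzero almost
everywhere. Hence the projection $\pi(t)$ onto the span of these vectors has
rank at most $r_i(U)$ almost everywhere. For $k\in F_iH$ we have
$\langle v_\alpha,k\rangle=\langle v_\alpha,\iota(\pi(\cdot)k)\rangle$, and
Bessel's inequality gives
\[
\sum_\alpha|\langle v_\alpha,k\rangle|^2\leq\int\|\pi(t)k\|^2\,d\mu_i(t).
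\]
We conclude by summing over an orthonormal basis of $F_iU$.
\end{proof}

\begin{lemma}\label{lem:principal}
Let $U$ be a finite-dimensional subspace of $\cR$.

(1) If $U$ lies in a left ideal $J$ and contains $k$ elements of a basis of
$J$, then $\chi(U)\geq k$.

(2) If $U\neq0$ then $\chi(U)\geq1$. If $\chi(U)=1$, then the left ideal
$\cR U$ is principal.
\end{lemma}

\begin{proof}
A basis indexed by $I$ embeds the module $J$ into $\cF\otimes\ell^2(I)$, and
the basis elements become orthonormal vectors fixed by $E_0$. So (1) follows
from Lemma \ref{lem:count}. For (2), apply (1) to $J=\cR U$, using (C1) and
Remark \ref{rem:chi}(3).
\end{proof}

\begin{proposition}\label{prop:null}
Let $f\in\cR$ be irreducible, and let $\xi_n\in\cF$ be unit vectors with
$\|f\xi_n\|\to0$. If $q\in\cR$ and $\|q\xi_n\|\to0$, then $q\in\cR f$.
\end{proposition}

\begin{proof}
The sequence defines a unit vector $\xi$ in an ultrapower of $\cF$ along a free
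ultrafilter. The left ideal $J=\{p\in\cR\mid p\xi=0\}$ is proper and contains
$f$ and $q$. Suppose $J$ is not principal. For large $D$ the space $\cR_D$
contains two elements of a basis of $J$, so that
\[
\chi(\cR_D\xi)\leq\chi(\cR_D)-\chi(\cR_D\cap J)\leq1-2 .
\]
This contradicts Lemma \ref{lem:count}. Thus $J=\cR g$, where $g$ is a
non-constant right factor of $f$. It follows that $J=\cR f$.
\end{proof}

\section{The splitting associated to a resolvent}

We now fix a selfadjoint $P\in\cR$ of degree $d\geq1$, with distribution $\nu$
and Cauchy transform $G(z)=\int(z-x)^{-1}d\nu(x)$. We put
\[
V:=\cR_d,\qquad f_z:=z-P .
\]
We also fix a linear functional $\kappa$ on $\cR$ with $\kappa(1)=0$ and
$\kappa(P)=-1$, so that $\kappa(f_z)=1$ for all $z$.

\subsection{Splittings.}

\begin{definition}\label{def:split}
A {\em splitting at $z\in\bC$} is a tuple $\theta=(\theta_0,\ldots,\theta_s)$
of linear maps on $\cR$ which preserve $\cR_D$ for $D\geq d$, with
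\[
\theta_i\theta_j=\delta_{i,j}\theta_i,\qquad \theta_0+\cdots+\theta_s=1,
\qquad \theta_0\cR=\bC f_z,
\]
and such that the following hold for $1\leq i\leq s$ and $K_i:=\ker\theta_i$.

\vspace{4pt}

(S1) $\cR_D=(K_i\cap\cR_D)\oplus(x_i-t)\cR_{D-1}$ for all $t\in\Sigma_i$ and
$D\geq d$.

(S2) If $u_i(t)$ is the projection of $\cR$ onto $K_i$ along $(x_i-t)\cR$, then
$1-\theta_i=\int u_i(t)\,d\mu_i(t)$.

\vspace{4pt}

\noindent
By Cramer's rule, $u_i(t)$ is given on each $\cR_D$ by rational functions of
$t$ without poles on $\Sigma_i$. We put
\[
A_i(t):=u_i(t)\theta_i=u_i(t)-(1-\theta_i).
\]
A subspace is called {\em invariant} if it is preserved by all $\theta_i$ and
all $u_i(t)$. We use the same term in $\cR\oplus\cR$, for the direct sum of two
splittings.
\end{definition}

\begin{lemma}\label{lem:rec}
(1) Let $S$ be a finite-dimensional invariant subspace, and let
$S^+=S+x_1S+\cdots+x_sS$. Then $S^+$ is invariant, and $A_i(t)S^+\subseteq S$
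for all $i$ and $t$. In particular $\cR S$ is invariant, and each of its
elements is mapped into $S$ by all sufficiently long products of operators
$A_i(t)$.

(2) A splitting is determined by the subspaces $K_i\cap V$, $1\leq i\leq s$.

(3) Let $\theta^{(n)}$ be splittings at points $z_n\to z$. Suppose that each
$K_i^{(n)}\cap V$ converges to a subspace which has zero intersection with
$(x_i-t)\cR_{d-1}$ for all $t\in\Sigma_i$. Then there is a splitting $\theta$
at $z$ such that $\theta_i^{(n)}\to\theta_i$ and $u_i^{(n)}(t)\to u_i(t)$ on
every $\cR_D$, uniformly in $t$.
\end{lemma}

\begin{proof}
Fix $q$ and $i\geq1$, and put $p=\int t\,u_i(t)q\,d\mu_i(t)$. We have
$u_i(t)(x_iq)=t\,u_i(t)q$, so (S2) gives $(1-\theta_i)(x_iq)=p$. Since
$\theta_i\cR\subseteq K_j$ for $j\neq i$, we get
\begin{equation}\label{eqn:rec}
\begin{array}{ll}
\theta_i(x_iq)=x_iq-p, & u_i(t)(x_iq)=t\,u_i(t)q,\\[2pt]
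\theta_j(x_iq)=\theta_jp,\qquad & u_j(t)(x_iq)=x_iq-p+u_j(t)p \quad (j\neq i).
\end{array}
\end{equation}
In particular $A_i(t)(x_iq)=t\,u_i(t)q-p$ and $A_j(t)(x_iq)=A_j(t)p$. This
proves (1), because $q\in S$ implies $p\in S$.

The subspaces $K_i\cap V$ determine the maps $u_i(t)$ and $\theta_i$ on $V$, by
(S1) and (S2). The formulas (\ref{eqn:rec}) then determine them successively on
$\cR_{d+1},\cR_{d+2},\ldots$ This proves (2).

In (3), each limit subspace is a complement of $(x_i-t)\cR_{d-1}$ in $V$, by
its dimension. Since $\Sigma_i$ is compact, $u_i^{(n)}(t)$ converges on $V$
uniformly in $t$. Then (S2) and (\ref{eqn:rec}) give the remaining
convergences, and the conditions in Definition \ref{def:split} pass to the
limit.
\end{proof}

Let $\cD$ be the set of $z\in\bC$ with $\int|z-x|^{-2}d\nu(x)<\infty$. It
contains $\bC\setminus\bR$. For $z\in\cD$ we have the vector
$\psi_z:=(z-P)^{-1}\in\cF$ and the module map
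\[
j_z:\cR\to\cF,\qquad j_zq:=q\psi_z .
\]
This map is injective, because $(j_zq)f_z=q$.

\begin{proposition}\label{prop:split}
For $z\in\cD$, the formula
\begin{equation}\label{eqn:theta}
\theta_i(z)q:=E_iq-\sum_{w,w'}c^i_{w,w'}\,\varphi(q\psi_zw)\,w'
\end{equation}
defines a splitting $\theta(z)$ at $z$, and $E_ij_z=j_z\theta_i(z)$. Under the
identification (\ref{eqn:ident}) one has
\begin{equation}\label{eqn:fibre}
(j_zq)(t)=j_zu_i(t)q \quad\mbox{for $\mu_i$-almost all $t$.}
\end{equation}
\end{proposition}

\begin{proof}
Lemma \ref{lem:comm}, applied to $\xi=q\psi_z$, says that
$(E_ij_zq)f_z=\theta_i(z)q$. Right multiplication by $f_z$ is injective on
$\cF$, so $E_ij_z=j_z\theta_i(z)$. Hence the $\theta_i(z)$ are complementary
idempotents, and
\begin{equation}\label{eqn:theta0}
\theta_0(z)q=\varphi(q\psi_z)f_z .
\end{equation}
They preserve $\cR_D$ for $D\geq d$, by (\ref{eqn:theta}).

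Let $t\in\Sigma_i$, and suppose that $k=(x_i-t)v$ lies in $K_i$. Then $j_zk$ is
a constant function in (\ref{eqn:ident}), and $(j_zv)(x)=j_zk/(x-t)$. Thickness
forces $j_zk=0$, so $k=0$. It follows that
$\dim\theta_i(z)\cR_D\geq\dim\cR_{D-1}$ for $1\leq i\leq s$. These $s$
dimensions add up to $\dim\cR_D-1=s\dim\cR_{D-1}$. So equality holds for each
$i$, which gives (S1).

Now write $u_i(t)q=\delta(t)^{-1}\sum_mt^mk_m$, with $k_m\in K_i$ and with a
polynomial $\delta$ which has no zeros on $\Sigma_i$. The element
$\delta(x_i)q-\sum_mx_i^mk_m$ lies in $(x_i-t)\cR$ for infinitely many $t$.
Since $\cR$ is a free $\bC[x_i]$-module, this element is zero. Applying $j_z$
gives (\ref{eqn:fibre}), and integrating (\ref{eqn:fibre}) gives (S2).
\end{proof}

By (\ref{eqn:theta0}), the Cauchy transform is a linear function of the
splitting:
\begin{equation}\label{eqn:G}
G(z)=\kappa(\theta_0(z)1).
\end{equation}

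\begin{example}
Let $s=2$, $P=x_1+x_2$ and $z\notin\bR$. Then $\theta_i(z)V=\bC(x_i-b_i)$ for
some numbers $b_1,b_2$. With $w_1=z-b_2$ one finds
\[
A_1(t)(x_1-b_1)=\frac{t-b_1}{w_1-t}\,\bigl(f_z+(x_2-b_2)\bigr).
\]
By (S2) the fraction has mean zero, which says that
$b_1=w_1\,\eta_{a_1}(1/w_1)$, where $\eta_{a_1}$ is the generating function of
the Boolean cumulants of $a_1$. Together with the symmetric relation, this is
the system of \cite[Remark 4.8]{FMNS}, after a change of variables.
\end{example}

\subsection{The transfer operator.}

\begin{notrem}\label{rem:T}
By a {\em form} we mean a sesquilinear form on $V$, linear in the first
argument. For splittings $\theta,\theta'$ we define a form
$\sigma(\theta,\theta')$ and a linear operator $T(\theta,\theta')$ on forms by
\begin{align*}
\sigma(\theta,\theta')(q,q')&:=\kappa(\theta_0q)\,\overline{\kappa(\theta_0'q')},\\
\bigl(T(\theta,\theta')Y\bigr)(q,q')&:=\sum_{i=1}^s\int
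Y\bigl(A_i(t)q,A_i'(t)q'\bigr)\,d\mu_i(t).
\end{align*}
The operator $T(\theta,\theta)$ is {\em positive}, in the sense that it
preserves positive semidefinite forms.

In view of Lemma \ref{lem:rec}(2), we regard a splitting as a point of
$\End(V)^{s+1}$. The above definitions extend to a neighbourhood of a splitting
$\theta^\circ$ in this space. Indeed, let $M_{i,t}:\cR_{d-1}\to V$ be left
multiplication by $x_i-t$, and choose a linear map $C_i:V\to\cR_{d-1}$ which is
bijective on $\theta_i^\circ V$. For $\theta$ near $\theta^\circ$ and
$t\in\Sigma_i$ put
\[
u_i(t):=1-M_{i,t}(C_i\theta_iM_{i,t})^{-1}C_i\theta_i,
\qquad A_i(t):=u_i(t)\theta_i .
\]
This agrees with Definition \ref{def:split} when $\theta$ is a splitting. So
near any pair of splittings, $T$ and $\sigma$ are holomorphic functions of
$X=(\theta,\overline{\theta'})$, where the bar conjugates matrix entries in the
basis of monomials. Near a pair $(\theta^\circ,\theta^\circ)$ we use the same
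$C_i$ in both arguments, so that $T(\theta,\theta)$ remains positive.
\end{notrem}

\begin{lemma}\label{lem:Gamma}
For $z,\zeta\in\cD$ consider the form
$\Gamma_{z,\zeta}(q,q'):=\langle j_zq,j_\zeta q'\rangle$. With $T$ and $\sigma$
evaluated at $(\theta(z),\theta(\zeta))$, one has
\begin{equation}\label{eqn:renewal}
(1-T)\Gamma_{z,\zeta}=\sigma .
\end{equation}
There is a linear map $L$ such that, for non-real $z$ and $\zeta$,
\begin{equation}\label{eqn:diff}
\theta(z)-\theta(\bar\zeta)=(z-\bar\zeta)\,L(\Gamma_{z,\zeta}),\qquad
G(z)-G(\bar\zeta)=-(z-\bar\zeta)\,\Gamma_{z,\zeta}(1,1).
\end{equation}
\end{lemma}

\begin{proof}
For (\ref{eqn:renewal}), decompose the inner product along $E_0,\ldots,E_s$,
and apply (\ref{eqn:fibre}) to the terms with $i\geq1$. The resolvent identity
and the trace property give
\[
\varphi(q\psi_zw)-\varphi(q\psi_{\bar\zeta}w)
=-(z-\bar\zeta)\,\Gamma_{z,\zeta}(q,w^*).
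\]
Together with (\ref{eqn:theta}), this yields (\ref{eqn:diff}).
\end{proof}

The function $X(z):=\bigl(\theta(z),\overline{\theta(\bar z)}\bigr)$ is
holomorphic on $\bC\setminus\bR$. The forms $\Gamma_{z,\bar z}$ and
$\Gamma_{\bar z,z}$ are adjoint to each other. So (\ref{eqn:diff}) shows that,
for a fixed complex linear map $\widetilde L$,
\begin{equation}\label{eqn:ode}
X'(z)=\widetilde L(\Gamma_{z,\bar z}),\qquad G'(z)=-\Gamma_{z,\bar z}(1,1).
\end{equation}

\begin{lemma}\label{lem:cont}
Let $\lambda\in\bR$. Suppose that $\theta(\lambda\pm iy)$ converge to
splittings $\theta^\pm$ as $y\downarrow0$, and that $1$ is not an eigenvalue of
$T(\theta^+,\theta^-)$. Then $G$ continues holomorphically from the upper
half-plane to a neighbourhood of $\lambda$. If moreover $\theta^+=\theta^-$,
then $\lambda\notin\supp\nu$.
\end{lemma}

\begin{proof}
Near $X_0=(\theta^+,\overline{\theta^-})$, Equations (\ref{eqn:renewal}) and
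(\ref{eqn:ode}) combine into the holomorphic differential equation
$X'=\widetilde L\bigl((1-T(X))^{-1}\sigma(X)\bigr)$. Let $\widehat X$ be its
solution near $\lambda$ with $\widehat X(\lambda)=X_0$. By uniqueness,
$X(\lambda+iy)=\widehat X(\lambda+iy)$ for small $y>0$, so $X=\widehat X$ on an
upper half-disc. If $\theta^+=\theta^-$, the same holds on a lower half-disc.
Both claims now follow from (\ref{eqn:G}).
\end{proof}

As a first application, condition (\ref{eqn:thick}) is inherited by $\nu$.

\begin{proposition}\label{prop:inherit}
If $\lambda\in\supp\nu$, then $\int(x-\lambda)^{-2}\,d\nu(x)=\infty$.
\end{proposition}

\begin{proof}
Let $\lambda\in\cD\cap\bR$. By dominated convergence
$\psi_{\lambda\pm iy}\to\psi_\lambda$ in $\cF$, so
$\theta(\lambda\pm iy)\to\theta(\lambda)$. Evaluate $T$ and $\sigma$ at
$(\theta(\lambda),\theta(\lambda))$. By (\ref{eqn:fibre}) and induction,
$(T^k\sigma)(q,q)$ is the squared norm of the component of $j_\lambda q$ in the
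tensors of length $k$. Hence
\[
T^k\Gamma_{\lambda,\lambda}=\Gamma_{\lambda,\lambda}-\sum_{m<k}T^m\sigma\to0 .
\]
Since $T$ is positive and $\Gamma_{\lambda,\lambda}$ is positive definite, we
get $T^k\to0$. Lemma \ref{lem:cont} then gives $\lambda\notin\supp\nu$.
\end{proof}

\section{Boundary values of the splitting}

In this section and the next one, $P$ involves at least two variables, and we
fix $\lambda\in\supp\nu\setminus\cE(P)$. We write $f=f_\lambda$, which is
irreducible. Note that $V\cap\cR f=\bC f$.

\begin{proposition}\label{prop:compact}
Every sequence of non-real points $z_n\to\lambda$ has a subsequence along which
$\theta(z_n)$ converges to a splitting $\theta$ at $\lambda$, and along which
the limits
\[
\omega(q,q')=\lim_n\|\psi_{z_n}\|^{-2}\langle q\psi_{z_n},q'\psi_{z_n}\rangle,
\quad q,q'\in\cR,
\]
exist. The null space of $\omega$ is $\cR f$. The subspaces $\theta_i\cR$ are
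mutually orthogonal for $\omega$, and
\begin{equation}\label{eqn:isom}
\omega(q,q')=\sum_{i=1}^s\int\omega\bigl(A_i(t)q,A_i(t)q'\bigr)\,d\mu_i(t),
\quad q,q'\in\cR .
\end{equation}
\end{proposition}

\begin{proof}
All norms are taken in $\cF$. By Proposition \ref{prop:inherit} and Fatou's
lemma, $\|\psi_{z_n}\|\to\infty$. So the unit vectors
$\xi_n=\psi_{z_n}/\|\psi_{z_n}\|$ satisfy $\|f\xi_n\|\to0$. We pass to a
subsequence along which $\omega$ exists and each $V\cap\ker\theta_i(z_n)$
converges to a subspace $K_i^\infty$. By Proposition \ref{prop:null}, the null
space of $\omega$ is $\cR f$.

We check the hypothesis of Lemma \ref{lem:rec}(3). Let $t\in\Sigma_i$ and let
$k=(x_i-t)v\in K_i^\infty$. Choose $k_n\in V\cap\ker\theta_i(z_n)$ with
$k_n\to k$. Then $\eta_n=k_n\xi_n$ is a constant function in
(\ref{eqn:ident}), and $\eta_n-(a_i-t)v\xi_n\to0$. Put
$h(x)=(x-t)^{-2}\mathbf 1_{|x-t|>\ee}$ and $I_\ee=\int h\,d\mu_i$. Taking the
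inner product with $h\eta_n$, we get
\[
I_\ee\|\eta_n\|^2\leq I_\ee^{1/2}\,\|v\xi_n\|\,\|\eta_n\|+o(1).
\]
Thus $I_\ee\,\omega(k,k)\leq\omega(v,v)$. Thickness gives $I_\ee\to\infty$ as
$\ee\to0$, so $\omega(k,k)=0$ and $k\in\bC f$. If $k$ were nonzero, then
$x_i-t$ would be a factor of $f$. By irreducibility $P$ would involve only
$x_i$. Hence $k=0$.

So $\theta(z_n)$ converges to a splitting. The orthogonality of the $E_i$ and
Equation (\ref{eqn:fibre}) give the last two assertions in the limit, since
$\theta_0\cR$ is null for $\omega$.
\end{proof}

A pair $(\theta,\omega)$ obtained in this way will be called a
{\em boundary pair}.

\begin{lemma}\label{lem:inv}
Let $\theta$ be a splitting at $\lambda$, and let $S\subseteq\cR$ be a nonzero
finite-dimensional invariant subspace. Then $f\in S$. If
$S\not\subseteq\cR f$, then $\cR S=\cR$.
\end{lemma}

\begin{proof}
For all but finitely many $t$, the image of $S$ in $\cR/(x_i-t)\cR$ has
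dimension $r_i(S)$. For $t\in\Sigma_i$ this is also the image of
$u_i(t)S\subseteq S\cap K_i$. Hence $r_i(S)\leq\dim S-\dim\theta_iS$, and
summing over $i$ gives
\[
\chi(S)\leq\dim\theta_0S\leq1 .
\]
By Lemma \ref{lem:principal}(2), equality holds throughout and $\cR S=\cR g$
for some $g$. So $f\in\theta_0S\subseteq S$, and $g$ is a right factor of $f$.
Thus $\cR S$ is either $\cR f$ or $\cR$.
\end{proof}

The next proposition is our substitute for the Perron--Frobenius theorem.

\begin{proposition}\label{prop:PF}
Let $(\theta,\omega)$ and $(\theta',\omega')$ be boundary pairs, and let
$Y\neq0$ be a form with $T(\theta,\theta')Y=Y$. Then $\theta=\theta'$, and $Y$
is a multiple of the restriction of $\omega$ to $V$.
\end{proposition}

\begin{proof}
{\em Step 1: an invariant graph.}
Let $W$ and $W'$ be the space $V/\bC f$ with the inner products $\omega$ and
$\omega'$, respectively. The maps $\theta_i$ and $A_i(t)$ descend to $W$, where
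the $\theta_i$ are orthogonal projections. By (\ref{eqn:isom}), the formula
$Uv=(A_i(\cdot)v)_{i=1}^s$ defines an isometry
$U:W\to\bigoplus_iL^2(\mu_i;W)$. We define $U'$ on $W'$ in the same way.

Since $A_i(t)f=A_i'(t)f=0$, the form $Y$ descends as well. So
$Y(v,v')=\omega'(Bv,v')$ for an operator $B:W\to W'$, and we may assume that
$\|B\|=1$. The equation for $Y$ reads
\[
B=U'^*(1\otimes B)U .
\]
It also shows that $Y(\theta_iv,\theta_j'v')=0$ for $i\neq j$, whence
$B\theta_i=\theta_i'B$.

Let $W_0=\ker(1-B^*B)$. This space is nonzero and is preserved by the
$\theta_i$. For $v\in W_0$ we have
\[
\|v\|=\|U'^*(1\otimes B)Uv\|\leq\|(1\otimes B)Uv\|\leq\|Uv\|=\|v\| .
\]
Equality in the second inequality gives $A_i(t)v\in W_0$. Equality in the first
gives $(1\otimes B)Uv=U'Bv$, that is, $BA_i(t)v=A_i'(t)Bv$. These statements
hold for almost all $t$, hence for all $t\in\Sigma_i$ by continuity. Therefore
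\[
\cG:=\{(q,q')\in V\oplus V \mid [q]\in W_0,\ [q']=B[q]\}
\]
is invariant for $\theta\oplus\theta'$. Its projection $S$ on the first
coordinate is invariant for $\theta$, and $\cR S=\cR$ by Lemma \ref{lem:inv}.

\vspace{4pt}

{\em Step 2: the splittings agree.}
The equality $\omega(q,q)=\omega'(q',q')$ holds on $\cG$. By iterating
(\ref{eqn:isom}) and using Lemma \ref{lem:rec}(1), we see that it holds on
$\cR\cG$. So for $(q,q')\in\cR\cG$ we have $q\in\cR f$ if and only if
$q'\in\cR f$. Hence $\cR\cG$ defines an injective endomorphism of $\cR/\cR f$,
which by (C2) is a scalar $c\neq0$. As $(f,0)$ and $(0,f)$ lie in $\cG$, we get
\[
\cR\cG=\{(q,q')\mid q'-cq\in\cR f\}.
\]
This space is invariant, so $\theta_i'q-\theta_iq\in\bC f$ for $q\in V$. Since
$\theta_if=\theta_i'f=0$ for $i\geq1$, it follows that $K_i\cap V=K_i'\cap V$.
Lemma \ref{lem:rec}(2) gives $\theta=\theta'$.

\vspace{4pt}

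{\em Step 3: the form.}
We may now run Steps 1 and 2 with $\omega'=\omega$. Then $B=c$ on $W_0$, so
$Y-c\,\omega$ is a fixed point of $T=T(\theta,\theta)$ which vanishes on
$S\times V$. Long products of the operators $A_i(t)$ map $V$ into $S$. Hence
$Y-c\,\omega=T^k(Y-c\,\omega)=0$ for large $k$.
\end{proof}

\begin{corollary}\label{cor:limits}
The function $\theta(z)$ has limits $\theta^+$ and $\theta^-$ as $z\to\lambda$
in the upper and in the lower half-plane. If $\theta^+\neq\theta^-$, then
$\lambda$ is a bulk point.
\end{corollary}

\begin{proof}
Fix non-real $\zeta_n\to\lambda$ such that $\theta(\zeta_n)\to\theta'$ and
$\theta(\bar\zeta_n)\to\theta''$. Let $\theta=\lim\theta(z_n)$ be any cluster
value at $\lambda$. If $1$ is an eigenvalue of $T(\theta,\theta')$, then
$\theta=\theta'$ by Proposition \ref{prop:PF}. If not, then
$\Gamma_{z_n,\zeta_n}$ is bounded by (\ref{eqn:renewal}), and (\ref{eqn:diff})
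gives $\theta=\theta''$. So there are at most two cluster values. By
Proposition \ref{prop:compact}, $\theta(z)$ is bounded near $\lambda$. Its
cluster set from either half-plane is therefore connected, and so it is a
single point.

Suppose $\theta^+\neq\theta^-$. By Proposition \ref{prop:PF} and
Lemma \ref{lem:cont}, $G$ continues holomorphically across $\lambda$ from
above. Thus $\nu$ has the analytic density $-\pi^{-1}\im G$ near $\lambda$. If
this density vanished at $\lambda$, then
\[
\int|\lambda+iy-x|^{-2}\,d\nu(x)=-y^{-1}\im G(\lambda+iy)
\]
would be bounded as $y\downarrow0$, contrary to
Proposition \ref{prop:inherit}.
\end{proof}

\section{Edges, cusps, and the proof of Theorem \ref{thm:main}}

It remains to study the case $\theta^+=\theta^-$, which we assume until the
final proof of this section. Let $(\theta,\omega)$ be a boundary pair, and put
$X_0=(\theta,\bar\theta)$. By (\ref{eqn:G}), $G(z)$ has the same limit $g_0$ at
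$\lambda$ from both half-planes, so $g_0$ is real.

\subsection{Continuation of the inverse of the Cauchy transform.}

\begin{lemma}\label{lem:simple}
The operator $T(X_0)$ has spectral radius $1$, and $1$ is an algebraically
simple eigenvalue. The corresponding spectral projection sends $\sigma(X_0)$ to
$\alpha_0\,\omega$, where $\alpha_0>0$.
\end{lemma}

\begin{proof}
Write $T=T(X_0)$. For any form $Y$, the form $TY$ descends to $V/\bC f$, where
$\omega$ is positive definite. Since $T$ is positive and $T\omega=\omega$, the
powers of $T$ are bounded. So the spectral radius is $1$, and the eigenvalue
$1$ has no nontrivial Jordan block. It is simple by
Proposition \ref{prop:PF}.

The spectral projection is the Ces\`aro limit of the powers of $T$. It
therefore has the form $Y\mapsto\ell(Y)\omega$, where $\ell$ is a nonzero
positive functional with $\ell\circ T=\ell$. Write
$\ell(Y)=\sum_mY(v_m,v_m)$, and let $S_0\subseteq V$ be the span of the vectors
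$v_m$. If $Y\geq0$ has null space $S_0$, then $\ell(TY)=\ell(Y)=0$. This shows
that $A_i(t)S_0\subseteq S_0$ for all $i$ and $t\in\Sigma_i$.

Suppose that $\alpha_0:=\ell(\sigma(X_0))$ is zero. Then $\theta_0S_0=0$. So
$S=\theta_1S_0+\cdots+\theta_sS_0$ contains $S_0$, is invariant, and has
$\theta_0S=0$. This is impossible, since $f\in S$ by Lemma \ref{lem:inv}.
\end{proof}

For $X$ near $X_0$, let $\Lambda(X)$ be the unique eigenvalue of $T(X)$ near
$1$, and let $\Pi(X)$ be its spectral projection. These are holomorphic in $X$,
and so are
\[
N:=\Pi+(1-\Lambda)(1-T+\Pi)^{-1}(1-\Pi),\qquad \Xi:=N\sigma,\qquad
\alpha:=\Xi(1,1).
\]
We have $N(1-T)=1-\Lambda$ and $\alpha(X_0)=\alpha_0$. For non-real $z,\zeta$
near $\lambda$, Equation (\ref{eqn:renewal}) now gives
\begin{equation}\label{eqn:Xi}
(1-\Lambda(X))\,\Gamma_{z,\zeta}=\Xi(X),\qquad
X=\bigl(\theta(z),\overline{\theta(\zeta)}\bigr).
\end{equation}

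\begin{proposition}\label{prop:inverse}
There are holomorphic functions $Z$ and $\Theta$ near $g_0$ such that
\[
z=Z(G(z)),\qquad \theta(z)=\Theta(G(z))
\]
for all non-real $z$ near $\lambda$. The function $Z$ is real on the real axis.
For $g,g'$ near $g_0$ and $X=\bigl(\Theta(g),\overline{\Theta(g')}\bigr)$ one
has
\begin{equation}\label{eqn:Lambda}
\Lambda(X)=1+\alpha(X)\,\frac{Z(g)-Z(\overline{g'})}{g-\overline{g'}},
\end{equation}
where the quotient is read as a derivative when $g=\overline{g'}$.
\end{proposition}

\begin{proof}
By (\ref{eqn:ode}) and (\ref{eqn:Xi}), the derivative of
$z\mapsto(X(z),z,G(z))$ is $G'(z)$ times the value of the vector field
\[
\Bigl(-\frac{\widetilde L(\Xi(X))}{\alpha(X)},\
-\frac{1-\Lambda(X)}{\alpha(X)},\ 1\Bigr).
\]
This field is holomorphic and nonzero near $(X_0,\lambda,g_0)$. Its integral
curve through that point is a graph $g\mapsto(\widehat X(g),Z(g),g)$. By the
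rectification theorem, this graph is locally the common zero set of finitely
many holomorphic first integrals. Along $z\mapsto(X(z),z,G(z))$ these integrals
are constant on each small half-disc at $\lambda$, and they tend to $0$ as
$z\to\lambda$. Hence they vanish. This proves the first claim, with $\Theta$
the first component of $\widehat X$. Since $G(\bar z)=\overline{G(z)}$, we get
$Z(\bar g)=\overline{Z(g)}$.

For $g=G(z)$ and $g'=G(\zeta)$, Equation (\ref{eqn:Lambda}) follows from
(\ref{eqn:Xi}) and the second formula in (\ref{eqn:diff}). Both sides are
holomorphic in $(g,\overline{g'})$, and $G$ is an open map. So the equation
holds for all $g,g'$ near $g_0$.
\end{proof}

\subsection{The order of the critical point.}

$\ $

\noindent
The function $Z$ is not constant, and taking $g=g'=g_0$ in (\ref{eqn:Lambda})
gives $Z'(g_0)=0$. Thus
\begin{equation}\label{eqn:Z}
Z(g)=\lambda+\gamma(g-g_0)^n+O(|g-g_0|^{n+1}),\qquad n\geq2,\ \
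\gamma\in\bR\setminus\{0\}.
\end{equation}

\begin{proposition}\label{prop:order}
Either $n=2$, or else $n=3$ and $\gamma>0$.
\end{proposition}

\begin{proof}
Write $T_{g,g'}$ and $\Lambda_{g,g'}$ for the values of $T$ and $\Lambda$ at
$(\Theta(g),\overline{\Theta(g')})$. Fix an inner product $Y_0$ on $V$. The
Cauchy--Schwarz inequality gives, for every form $Y$ and every $k$,
\[
|(T_{g,g'}^kY)(q,q')|^2\leq\|Y\|^2\,(T_{g,g}^kY_0)(q,q)\,
(T_{g',g'}^kY_0)(q',q').
\]
So the spectral radius of $T_{g,g'}$ is at most the geometric mean of those of
$T_{g,g}$ and $T_{g',g'}$. Since $T_{g,g}$ is positive, its spectral radius is
an eigenvalue. This eigenvalue tends to $1$ as $g\to g_0$, so it equals
$\Lambda_{g,g}$ for $g$ near $g_0$. Taking $g'=g_0$, we obtain
\begin{equation}\label{eqn:CS}
|\Lambda_{g,g_0}|^2\leq\Lambda_{g,g}.
\end{equation}

Now put $g=g_0+\ee e^{i\beta}$, with $0<\beta<\pi$. By (\ref{eqn:Lambda}) and
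(\ref{eqn:Z}),
\begin{align*}
|\Lambda_{g,g_0}|^2&=1+2\alpha_0\gamma\,\ee^{n-1}\cos((n-1)\beta)+O(\ee^n),\\
\Lambda_{g,g}&=1+\alpha_0\gamma\,\ee^{n-1}\,\frac{\sin(n\beta)}{\sin\beta}
+O(\ee^n).
\end{align*}
We have $\sin(n\beta)-2\sin\beta\cos((n-1)\beta)=\sin((n-2)\beta)$. Letting
$\ee\downarrow0$ in (\ref{eqn:CS}), we therefore get
\[
\gamma\,\sin((n-2)\beta)\geq0,\quad\forall\,\beta\in(0,\pi).
\]
For $n\geq4$ the sine changes sign on this interval, which is a contradiction.
For $n=3$ the inequality says that $\gamma>0$.
\end{proof}

\begin{adhoc}
{\bf Proof of Theorem \ref{thm:main}.}
Let $\lambda\in\supp\nu\setminus\cE(P)$. By Corollary \ref{cor:limits} we may
assume that $\theta^+=\theta^-$. In view of (\ref{eqn:Z}), there is a
convergent series $\Psi(w)=g_0+w+\cdots$ with real coefficients such that
$Z(\Psi(w))=\lambda+\gamma w^n$. For small $w$, the numbers $\im\Psi(w)$ and
$\im w$ have the same sign. Since $\im G<0$ on the upper half-plane, for $z$ in
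that half-plane and near $\lambda$ we get
\[
G(z)=\Psi(w),\quad\mbox{where } w^n=(z-\lambda)/\gamma \mbox{ and } \im w<0 .
\]
In both cases of Proposition \ref{prop:order} there is exactly one such root
$w$. So $G$ extends continuously to the real axis near $\lambda$, and $\nu$ has
there the density $\rho=-\pi^{-1}\im G$.

Suppose $n=2$. If $(x-\lambda)/\gamma\geq0$, then $w$ is real and $\rho(x)=0$.
Otherwise $w=-i\tau$, with $\tau=|(x-\lambda)/\gamma|^{1/2}$. The function
$-\im\Psi(-i\tau)$ is an odd power series in $\tau$ with leading term $\tau$.
So $\lambda$ is a square root edge.

Suppose $n=3$ and $\gamma>0$, and let $\tau$ be the real cube root of
$(x-\lambda)/\gamma$. Then $w=\tau e^{-2\pi i/3}$ for $\tau>0$, and
$w=\tau e^{2\pi i/3}$ for $\tau<0$. In both cases
\[
\pi\rho(x)=\bigl|\im\Psi(\tau e^{2\pi i/3})\bigr|
=|\tau|\,\bigl(\tfrac{\sqrt3}{2}+c_1\tau+c_2\tau^2+\cdots\bigr).
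\]
So $\lambda$ is a cusp.
\hfill $\square$
\end{adhoc}

\section{The anticommutator, and some examples}

\subsection{Proofs of the remaining statements.}

\begin{adhoc}
{\bf Proof of Corollary \ref{cor:main}.}
(1) A factorization of $\lambda-P$ induces one of its top degree part, so
$\cE(P)=\emptyset$. By Theorem \ref{thm:main} and Definition \ref{def:shapes},
each point of $\supp\nu$ has a neighbourhood on which $\nu$ has a
$1/3$-H\"older density, and in which all other points of the support are bulk
points. By compactness, the density is globally $1/3$-H\"older and there are
finitely many edges and cusps. Bulk points and cusps are interior to the
support. So the support is a finite union of intervals whose endpoints are
square root edges.

If each $\Sigma_i$ is an interval, then the quantile function of $\mu_i$ is
continuous. We can then realize $a_i$ as a continuous function of the $i$-th
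generator in the reduced $C^*$-algebra of the free group. That algebra has no
nontrivial projections \cite{PiVo1982}, so $\supp\nu$ is connected.

(2) By \cite[Corollary 3.3]{Vo2020}, if $Q$ is homogeneous and non-constant,
then $Q-1$ factors only when $Q$ is a proper power. Apply this to
$Q=P/\lambda$, for $\lambda\neq0$.

(3) By \cite[Theorem A]{Vo2020}, if $P$ is not composite then $P-\lambda$ is
irreducible for all but finitely many $\lambda$. For general $P$, Bergman's
theorem \cite{Be1969} says that the centralizer of $P$ in $\cR$ is $\bC[Q]$ for
some $Q$. This $Q$ is not composite, since otherwise the centralizer would
contain a non-constant element of lower degree. The centralizer is closed under
adjoints, so $Q^*$ is an affine function of $Q$. Replacing $Q$ by its real or
imaginary part, we may take it selfadjoint. Then $P=p(Q)$ with $p$ real, and
$Q$ involves at least two variables.
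\hfill $\square$
\end{adhoc}

\begin{adhoc}
{\bf Proof of Theorem \ref{thm:ac}.}
A product of two linear forms has a coefficient matrix of rank one, whereas
$x_1x_2+x_2x_1$ has one of rank two. So Corollary \ref{cor:main}(1) applies.
\hfill $\square$
\end{adhoc}

\begin{example}
Corollary \ref{cor:main}(1) also covers the sum $a+b$, the commutator
$i(ab-ba)$, and every selfadjoint quadratic polynomial whose matrix of second
order coefficients has rank at least two. Corollary \ref{cor:main}(2), with
$P=x_1x_2x_1$, covers $\mu\boxtimes\mu'$ away from $0$, for thick $\mu,\mu'$
with $\supp\mu\subseteq(0,\infty)$.
\end{example}

\subsection{The role of the hypotheses.}

\begin{example}
Let $a$ have a compactly supported distribution $\mu$, let $b$ be a standard
semicircular element free from $a$, and let $\nu$ be the distribution of
$a+\ee b$. By \cite{Bi1997},
\begin{equation}\label{eqn:biane}
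G_\nu(z)=G_\mu(w)\quad\mbox{for } z=w+\ee^2G_\mu(w),
\end{equation}
whenever $w$ and $z$ are both in the upper half-plane.

(1) Let $\mu$ be thick and symmetric, with $0\notin\supp\mu$, and choose $\ee$
so that $\ee^2\int x^{-2}d\mu=1$. Then $z=-cw^3+O(w^5)$ with $c>0$, and $0$ is
a cusp.

(2) Suppose instead that $I=\int(x-t)^{-2}d\mu(x)$ is finite for some
$t\in\supp\mu$, and let $\ee^2I<1$. Take $w=t+iy$. As $y\downarrow0$, the point
$z$ tends to a real number $\lambda$, and (\ref{eqn:biane}) gives
$\int|z-x|^{-2}d\nu(x)\leq I/(1-\ee^2I)$. Hence
$\int(x-\lambda)^{-2}d\nu(x)<\infty$, which rules out all three shapes at
$\lambda$. Yet $\lambda\in\supp\nu$. Otherwise $z\mapsto z-\ee^2G_\nu(z)$ would
be a real local coordinate at $\lambda$, and (\ref{eqn:biane}) would continue
$G_\mu$ analytically, with real values, to an interval around $t$. So condition
(\ref{eqn:thick}) is necessary for Theorem \ref{thm:main}.
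\end{example}

\begin{example}
Atoms cannot be allowed without restriction. If $a$ and $b$ both have
distribution $\frac12(\delta_0+\delta_2)$, then the density of $ab+ba$,
computed in \cite[Proposition 6.11]{FMNS}, is unbounded near the endpoint $8$.

Neither can the set $\cE(P)$ be ignored. For semicircular $a_1,a_2$ of equal
variance and $P=(x_1+ix_2)(x_1-ix_2)$, the measure $\nu$ is a free Poisson law
whose density is of order $x^{-1/2}$ at the point $0\in\cE(P)$.
\end{example}

\end{document}
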